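# Approximating Group Steiner Trees with Vertex and Edge Weights by Sharing Greedy Searches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *group Steiner tree* problem, we seek a lightest tree that meets each of $k$ vertex groups in an undirected graph with $n$ vertices and $m$ edges. We allow nonnegative weights on both vertices and edges. For this setting, Sun et al. gave a $(k-1)$-approximation in $O(k(m+n\log n))$ time. The strongest published general trade-off comes from directed Steiner trees, and gives ratio $O(k^{1/j})$ in $n^{j+O(1)}$ time for fixed $j$ and $k\le n$.

We improve both results by deterministic algorithms. The first has ratio $O(k^{1/3}\log^{2/3}n)$ and takes the time of Sun et al. up to logarithmic factors. The second, for every fixed integer $h\ge1$ and fixed $\epsilon>0$, has ratio $O(k^{1/\phi(h)+\epsilon})$ and takes $O(k^2mn^{h-1+\epsilon})$ time. Here $\phi(1)=3$, $\phi(2)=5$, and $\phi(h)>h+\log_2(h+1)$. Hence, for fixed $j$ and $k\le n$, ratio $O(k^{1/j})$ takes only $n^{j-\log_2j+O(1)}$ time. Both algorithms search a cluster of small radius once, and reuse the result for all adjacent vertices.

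## 1 INTRODUCTION

A *group Steiner tree* connects at least one member of every given vertex group at minimum total weight. In team formation, for instance, a group consists of the experts who have one skill, edge weights measure the difficulty of collaborating, and vertex weights are hiring costs [13]. Below, $n$, $m$ and $k$ count vertices, edges and groups.

Vertex weights change the difficulty of the problem. With edge weights alone, ratio $O(\log^2k)$ is possible in polynomial time [5]. With vertex weights, the Satisfiability Hypothesis excludes ratio $2^{(\log n)^{1-\delta}}$ in deterministic polynomial time, for every fixed $\delta>0$ [6]. We therefore study which power of $k$ can be guaranteed in a given time.

Two kinds of answers exist. Sun et al. [13] give FastAPP, with ratio $k-1$ in $O(k(m+n\log n))$ time, and PartialOPT, with ratio $k-h+1$ in time exponential in $h$. Much better ratios follow by reduction to directed Steiner trees and the recursive greedy method [7, 16], at a much higher cost. For fixed $j$ and $k\le n$, the recent bounds of Hajiaghayi and Yun [10] and of Belgi and Nutov [6] are ratio $O(k^{1/j})$ in $n^{j+O(1)}$ time.

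That reduction does not use the fact that the graph is undirected. By using it, we obtain the following results.

- We develop BundleAPP (Section 4). It has ratio $\min\{k-1,\,O(k^{1/3}\log^{2/3}n)\}$ and time complexity
$$O\big(km\log^3n\log^2k\big).$$
For fixed $\epsilon>0$, it can instead attain ratio $O(k^{1/3})$ in $O(kmn^\epsilon\log^2k)$ time. We know of no earlier $o(\sqrt k)$ guarantee for vertex-weighted graphs in comparable time.

- We develop ShareAPP (Section 5). For a fixed integer $h\ge1$ and fixed $\epsilon>0$, it has ratio $O(k^{1/\phi(h)+\epsilon})$ and time complexity
$$O\big(k^2mn^{h-1+\epsilon}\big),$$
where
$$\phi(h)=1+\min_{t\in\{1,2,\dots\}}\frac{h-1+t}{1-2^{-t}}. \tag{1}$$
For $h=1,\dots,5$, the values of $\phi$ are $3,\ 5,\ 19/3,\ 23/3,\ 9$.

- We deduce that, for fixed $j$ and $k\le n$, ratio $O(k^{1/j})$ is attainable in $n^{j-\log_2j+O(1)}$ time (Corollary 1). The saving in the exponent over [6, 10] grows without bound with $j$.

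## 2 PROBLEM FORMULATION

Let $G(V,E,w,c)$ be a connected simple undirected graph with $n\ge2$ vertices, vertex weights $w\ge0$ and edge weights $c\ge0$. Let $\Gamma$ be a set of $k\ge2$ nonempty, possibly overlapping, subsets of $V$. For a subgraph $H$, let $c(H)$ be the sum of its vertex and edge weights, and let $\|H\|=|V(H)|+|E(H)|$.

**Problem 1** (Vertex- and Edge-Weighted Group Steiner Tree). *Find a tree $T$ in $G$ that meets every $g\in\Gamma$ and minimizes $c(T)$.*

We write OPT for the minimum. The regulating weight $\lambda$ of [13] is handled by scaling $w$ by $1-\lambda$ and $c$ by $\lambda$. A prescribed root is a singleton group. It suffices to find a connected subgraph meeting all groups, since we can then take a spanning tree. Arithmetic on weights takes unit time.

Let $\mathrm{dist}(v,g)$ be the least weight of a path from $v$ to a member of $g$, not counting $w(v)$. One run of Dijkstra's algorithm per group gives all these values and paths in $O(k(m+n\log n))$ time.

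## 3 THREE BUILDING BLOCKS

### 3.1 Covering a graph by clusters

Fix a parameter $K\ge2$, and put
$$\sigma=1+\log_Kn,\qquad \mu=\lceil K\ln n\rceil+1.$$
The following lemma is a vertex-weighted form of the sparse covers of [1, 2]. This lemma and the later guarantees are proved in the supplement.

**Lemma 1.** *Given a subgraph $F$ of $G$ and $\rho>0$, we can find in $O(\mu^2\|F\|)$ time a family of vertex sets, called clusters, such that:*

*(a) every connected subgraph of $F$ of weight at most $\rho$ has all its vertices in one cluster;*

*(b) every cluster has a center and a spanning tree in $F$, in which each path from the center has weight at most $6\sigma\rho$;*

*(c) every vertex belongs to at most $\mu$ clusters.*

We call this family the *$\rho$-cover* of $F$, and the paths in (b) *center paths*. By (c), $\sum_C\|F[C]\|\le\mu\|F\|$.

A vertex $z$ of $F$ is *linked* to a cluster $C$ if an edge of $F$ of weight at most $\rho$ joins $z$ to a vertex of $C$. The weight of $z$ itself is unrestricted. There are at most $2\mu\|F\|$ linked pairs, and they can be listed in $O(\mu\|F\|)$ time. The edge and a center path form a *link* from $z$ to the center of $C$. Its weight, excluding $w(z)$, is at most $7\sigma\rho$.

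### 3.2 Splitting a tree

The next standard fact is used only in the analysis.

**Lemma 2.** *Let $P$ be a tree and $\tau>0$. There is a set of at most $1+c(P)/\tau$ vertices of $P$, called hubs, with the following property. Each component $Q$ left by deleting the hubs is attached to a hub by an edge $e_Q$, and*
$$\mathrm{load}(Q):=c(Q)+c(e_Q)\le\tau.$$
*The loads sum to at most $c(P)$.*

In particular, each group that meets $P$ has $\mathrm{dist}(z,g)\le\tau$ for some hub $z$.

### 3.3 Guessing the budget

Both algorithms use the same outer loop. Choose $g_1\in\Gamma$, and let
$$B_0=\min_{v\in g_1}\Big(w(v)+\max_{g\in\Gamma}\mathrm{dist}(v,g)\Big).$$
An optimal tree meets $g_1$, so $B_0\le\mathrm{OPT}$. Joining the minimizing vertex to the other groups gives a solution of weight at most $(k-1)B_0$. This is essentially FastAPP. If $B_0=0$, we return this solution.

Otherwise, for $B=B_0,2B_0,4B_0,\dots$, we run a *trial* on each cluster $C_0$ of the $B$-cover of $G$. We stop at the first successful trial, and return the lighter of its solution and the solution above. Our trials will satisfy two conditions for some $\alpha$:

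- **(T1)** a successful trial returns a solution of weight at most $\alpha B$;
- **(T2)** the trial succeeds if $G[C_0]$ contains a feasible tree of weight at most $B$.

By Lemma 1(a), the loop then tries $O(\log k)$ budgets and has ratio $\min\{k-1,2\alpha\}$.

A trial maintains the set $R$ of groups still to be connected, and works in *rounds*. A round starts with $\kappa=|R|$ and ends when $|R|\le\kappa/2$. It fixes a radius $\rho_0$ and the sets
$$N(v)=\{g\in\Gamma:\mathrm{dist}(v,g)\le\rho_0\}.$$

A *bundle* of a cluster $C$ is a pair $(H,U)$. Here $H$ is a connected subgraph containing the center of $C$, and each group in $U$ belongs to $N(v)$ for a recorded vertex $v$ of $H$. The weight of the bundle is $c(H)$.

To *buy* a bundle of $C_0$, we add $H$ to the solution, join each group in $U$ to its recorded vertex, and delete $U$ from $R$. The solution stays connected. The joining paths weigh at most $\kappa\rho_0$ over a whole round.

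## 4 A FAST CUBE-ROOT APPROXIMATION ALGORITHM

Recursive greedy search is slow because each possible branching vertex starts its own search for subtrees. BundleAPP computes one bundle per cluster and offers it to every linked vertex. A bundle with many groups can be bought directly. A bundle with few groups is cheap, and contains most of what a light subtree of that cluster could provide.

**Description of BundleAPP.** Algorithm 1 gives one trial. A round uses the parameters
$$p=\big\lceil(\kappa/\sigma)^{1/3}\big\rceil,\quad q=\frac{\kappa}{14p},\quad\theta=\frac qp,\quad\rho_s=\frac{2^sB}{p^2}\quad(0\le s\le S),$$
where $S=\lceil\log_2p\rceil$. The thresholds $q$ and $\theta$ need not be integers. For $1\le s\le S$, the clusters of *scale* $s$ are those of the $\rho_s$-cover of $G[C_0]$.

---

**Algorithm 1** A trial of BundleAPP

**Input:** a budget $B$ and a cluster $C_0$

1. Set $R=\Gamma$. While $|R|>\sigma$, run a round. In a round, build the covers and repeat *attempts* until $|R|\le\kappa/2$. An attempt runs Lines 2–4 and ends at its first purchase. If it buys nothing, the trial fails.
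2. If some $v\in C_0$ has $|N(v)\cap R|\ge q$, buy the center path to $v$ with these groups.
3. For each cluster $C$ of each scale, set $U_C=\emptyset$ and scan the vertices $v\in C$.
   - If $|(N(v)\cap R)\setminus U_C|\ge\theta$, select $v$ and add these groups to $U_C$. The bundle of $C$ consists of $U_C$ and the center paths in $C$ to the selected vertices.
   - As soon as $|U_C|\ge q$, buy this bundle, joined to the center of $C_0$ by a center path.
4. For each $z\in C_0$, set $U_z=N(z)\cap R$ and scan the clusters linked to $z$.
   - Select a cluster $C$ of scale $s$ if $|U_C\setminus U_z|\ge2^s\theta$, and add $U_C$ to $U_z$.
   - As soon as $|U_z|\ge q$, buy the center path to $z$ and the selected links and bundles, with the groups $U_z$.
5. After the last round, if $R\ne\emptyset$, find $v\in C_0$ with $\mathrm{dist}(v,g)\le B$ for all $g\in R$. Add the center path to $v$ and the paths from $v$ to these groups. If there is no such $v$, the trial fails.

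---

**Example of BundleAPP.** Let $q=8$ and $\theta=1$, and suppose that Lines 2 and 3 buy nothing. Let $z$ have $N(z)=\emptyset$ and be linked to three clusters of scale 1. Their bundles have the groups $\{g_1,\dots,g_4\}$, $\{g_3,g_4,g_5\}$ and $\{g_5,\dots,g_8\}$. Line 4 selects the first, skips the second, and makes a purchase after selecting the third. No cluster is searched again on behalf of $z$.

**Approximation guarantee of BundleAPP.**

**Theorem 1.** *For every $K\ge2$, BundleAPP is a deterministic algorithm for Problem 1 with ratio $\min\{k-1,\,O(k^{1/3}\sigma^{2/3})\}$ and time complexity $O(\mu^3km\log^2k)$.*

The two bounds in Section 1 follow from $K=2$ and $K=\max\{2,n^{\epsilon/4}\}$.

**Time complexity of BundleAPP:**
$$O\big(\mu^3km\log^2k\big).$$

Let $F=G[C_0]$. We keep each $N(v)\cap R$ as a doubly linked list with a counter. Creating and updating these lists takes $O(\kappa|C_0|)$ time per round, and Line 2 only reads the counters.

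If Line 2 buys nothing, all lists are shorter than $q$. If Line 3 buys nothing, so are all sets $U_C$. Using marking arrays, an attempt therefore takes $O((q+1)S\mu\|F\|)$ time, apart from list updates. A round has $O(p)$ attempts, and $p(q+1)=O(\kappa)$. Including its covers, a round takes $O((\kappa\mu+\mu^2)\|F\|\log k)$ time.

Since $\kappa$ at least halves between rounds, a trial takes $O(\mu^2k\|F\|\log k)$ time. Summing over $C_0$ and the $O(\log k)$ budgets gives the bound.

Purchases are recorded by pointers and expanded only for the successful trial. The purchases of a round use $O(p^3+\kappa)=O(\kappa)$ paths, so the expansion takes $O(kn)$ time.

## 5 AN $O(k^{1/\phi(h)+\epsilon})$-APPROXIMATION ALGORITHM

ShareAPP applies the same idea recursively. At each level, either every vertex searches its linked clusters *separately*, or all vertices *share* one search per cluster. Separate search costs a factor $n$ in time. Sharing costs accuracy instead: we will see that it replaces the current loss by its geometric mean with the branching factor, when that factor is larger. We use separate search only at the $h-1$ levels that branch most.

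**Description of ShareAPP.** Fix $h\ge1$ and $\epsilon>0$. Write $\phi=\phi(h)$ and $f=\phi-1$, and set
$$A=\lceil\max\{2/\epsilon,\,4\phi\}\rceil,\qquad K=\max\{2,\,n^{\epsilon/(2A+4)}\}.$$
Constants hidden in this section depend on $h$ and $\epsilon$. In particular, $\sigma=O(1)$ and $\mu^{A+2}=O(n^\epsilon)$. A round uses
$$b=\max\big\{2,\lceil\kappa^{f/(\phi A)}\rceil\big\},\qquad\theta=\frac{\kappa}{A2^{A+1}b^{A+2}},\qquad\rho_s=b^{s-A}B\quad(0\le s\le A).$$

A *type* is an integer sequence $A=s_0>s_1>\dots>s_L\ge1$ with $L\ge0$. There are $2^{A-1}$ types. For a given type, define
$$q_i=\theta b^{s_i}\quad(0\le i\le L),\qquad\delta_i=s_i-s_{i+1},\quad d_i=b^{\delta_i}\quad(0\le i<L).$$
Thus $q_i=d_iq_{i+1}$ and $\rho_{s_i}=d_i\rho_{s_{i+1}}$.

The cluster $C_0$ has level 0. The *children* of a cluster $C$ of level $i<L$ are the clusters of the $\rho_{s_{i+1}}$-cover of $G[C]$. They have level $i+1$.

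Among the levels $0,\dots,L-1$, the $\min\{h-1,L\}$ with the largest $\delta_i$ are *separate*, with ties broken arbitrarily. The others are *shared*. Put $x_L=0$ and
$$x_i=\begin{cases}x_{i+1}&\text{if level }i\text{ is separate},\\ \max\{x_{i+1},\,(x_{i+1}+\delta_i)/2\}&\text{if level }i\text{ is shared}.\end{cases}\tag{2}$$
For a shared level, let $\beta_i=\lceil b^{x_i-x_{i+1}}\rceil$. Then $1\le\beta_i\le d_i$.

A trial starts with $R=\Gamma$ and runs rounds until $R=\emptyset$. In a round, each *attempt* calls $\mathrm{Find}_0(C_0,R)$ for every type, and buys the first bundle returned. If all these calls fail, the trial fails.

---

**Algorithm 2** $\mathrm{Find}_i(C,X)$, for a fixed type

**Input:** a cluster $C$ of level $i$, and a set $X$ of groups

**Output:** a bundle $(H,U)$ of $C$ with $U\subseteq X$ and $|U|\ge q_i$, or failure

1. **Last level ($i=L$).** If some $z\in C$ has $|N(z)\cap X|\ge q_L$, return the center path to $z$ with these groups. Otherwise fail.
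2. **Separate level.** For each $z\in C$, set $U_z=\emptyset$ and scan the children $D$ linked to $z$.
   - Call $\mathrm{Find}_{i+1}(D,X\setminus U_z)$ repeatedly, adding the returned groups to $U_z$, until a call fails.
   - As soon as $|U_z|\ge q_i$, return the center path to $z$, the bundles obtained for $z$, and their links.

   If no $z$ reaches $q_i$, fail.
3. **Shared level, first pass.** Set $Y=\emptyset$. For each child $D$, start an empty *pool* of bundles, whose set of groups is denoted by $U_D$.
   - Call $\mathrm{Find}_{i+1}(D,X\setminus(Y\cup U_D))$ repeatedly, adding each result to the pool, until a call fails.
   - Whenever the pool has $\beta_i$ bundles, *store* it together with the center path in $C$ to the center of $D$. Add $U_D$ to $Y$, and continue with an empty pool for $D$.
   - As soon as $|Y|\ge q_i$, return everything stored.
4. **Shared level, second pass.** For each $z\in C$, set $U_z=Y$ and scan the children $D$ linked to $z$.
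   - Select the final pool of $D$ if $|U_D\setminus U_z|\ge q_{i+1}$, and add $U_D$ to $U_z$.
   - As soon as $|U_z|\ge q_i$, return everything stored, the center path to $z$, the selected pools, and their links.

   If no $z$ reaches $q_i$, fail.

---

**Example of ShareAPP.** Let $h=2$ and $(\delta_0,\delta_1,\delta_2)=(4,8,4)$. Level 1 is separate, and $(x_3,x_2,x_1,x_0)=(0,2,2,3)$. The pool sizes are $\beta_2=b^2$ and $\beta_0=b$. By Lemma 3 in the supplement, a returned bundle weighs $O(b^3B)$. This loss is smaller than every branching factor of the type, although only one level searches separately.

**Approximation guarantee of ShareAPP.**

**Theorem 2.** *For every fixed integer $h\ge1$ and fixed $\epsilon>0$, ShareAPP is a deterministic algorithm for Problem 1 with ratio $O(k^{1/\phi(h)+\epsilon})$ and time complexity $O(k^2mn^{h-1+\epsilon})$. Moreover, $\phi(h)>h+\log_2(h+1)$.*

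**Corollary 1.** *For every fixed integer $j\ge1$ and fixed $\epsilon>0$, Problem 1 has a deterministic $O(k^{1/j})$-approximation in $O(k^2mn^{j-\lfloor\log_2j\rfloor+\epsilon})$ time. For $k\le n$, this is $n^{j-\log_2j+O(1)}$, with an absolute additive constant.*

**Time complexity of ShareAPP:**
$$O\big(k^2mn^{h-1+\epsilon}\big).$$

We store sets of groups as bit vectors, so that a set operation takes $O(k)$ time. Let $t_i\|G[C]\|$ bound the time of $\mathrm{Find}_i(C,\cdot)$, with $t_i\ge k$. We can take $t_L=O(k)$.

At a separate level, at most $d_i$ calls succeed for each $z$. Thus each child is called at most $n(d_i+1)$ times, and $t_i=O(n\mu d_it_{i+1})$.

At a shared level, every stored pool adds at least $\beta_iq_{i+1}$ groups to $Y$. Hence at most $\lceil d_i/\beta_i\rceil\le2d_i/\beta_i$ pools are stored, and each child is called $O(d_i)$ times. The second pass uses $O(1)$ set operations per vertex and per link. Thus $t_i=O(\mu d_it_{i+1})$.

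In both cases, the output is assembled once, from $O(d_i)$ paths and from results of recursive calls, within the same time.

Since $\prod_id_i\le b^A$ and $L<A$, we get $t_0=O(kb^A\mu^{A-1}n^{h-1})$. A round has $O(\kappa/q_0)=O(b^2)$ attempts, and its covers take $O(\mu^{A+1}\|G[C_0]\|)$ time. Summing over rounds, clusters $C_0$ and budgets gives
$$O\big(k\,b_{\max}^{A+2}\,\mu^{A+2}\,mn^{h-1}\log^2k\big),$$
where $b_{\max}$ is the value of $b$ for $\kappa=k$. Finally, $b_{\max}^{A+2}=O(k^{1-1/\phi+2/A})=O(k^{1-1/(2\phi)})$, which absorbs the factor $\log^2k$.

## 6 RELATED WORK

**Group Steiner tree algorithms.** For edge weights, Bateman et al. [4] obtain ratio $O(\sqrt k\log k)$ from trees with two levels. Yang et al. [15] recently made the two-level approach fast in practice. Polylogarithmic ratios for edge weights begin with Garg et al. [9], and have reached $O(\log n\log k)$ [10] and $O(\log^2k)$ [5]. Chekuri et al. [8] analyze a recursive greedy algorithm on trees, which is a model for our recursion on nested clusters.

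For vertex weights, Belgi and Nutov [6] obtain polylogarithmic ratios on special graphs, such as those of bounded degree. Our results need no restriction on the graph. Our problem, the distance table, and the initial solution come from Sun et al. [13].

**Directed Steiner tree algorithms.** The recursive greedy method is due to Zelikovsky [16] and Charikar et al. [7], and our separate levels are a version of it. For one root, Hsieh et al. [11] reduce its time to $O(n^jk^j+n^2k+nm)$ for $j$ levels. Watel and Weisser [14] obtain ratio $O(\sqrt k)$ in $O(nm+n^2k\log n+n^2k^3)$ time.

The ratios $O(j^3k^{1/j})$ [10] and $O(j^2k^{1/j})$ [6], both in $n^{j+O(1)}$ time, also hold for directed graphs and for growing $j$. Corollary 1 improves their time exponent only for Problem 1 and fixed $j$, and has larger hidden constants.

**Techniques.** Sparse covers and the ball growing in Lemma 1 are from [1, 2]. Selection by a fixed threshold is standard for coverage objectives; see [3]. Summarizing each part once for later combination is the idea behind composable coresets [12]. Hajiaghayi and Yun [10] share recursive calls in edge-weighted graphs by a different mechanism, which exchanges search histories. To our knowledge, the shared levels and the recurrence (2) are new.

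## 7 CONCLUSIONS AND FUTURE WORK

Sharing searches within clusters lowers the ratio for Problem 1 from $k-1$ to $O(k^{1/3}\log^{2/3}n)$, at a polylogarithmic cost in time. For fixed $j$ and $k\le n$, it also removes about $\log_2j$ from the time exponent of an $O(k^{1/j})$-approximation.

We have not proved that the exponents $1/3$ and $1/\phi(h)$ are optimal, and we have not evaluated the algorithms experimentally. Directed graphs are another open direction, since our links rely on traversing a cluster both toward and away from its center.

---

# Supplement

**Road map.** Sections S1 and S2 prove Lemmas 1 and 2. Sections S3 and S4 prove the approximation guarantees of BundleAPP and ShareAPP, whose time bounds were proved above. Section S5 bounds $\phi$ and proves Corollary 1.

## S1 THE COVER

*Proof of Lemma 1.* Delete all vertices of weight greater than $\rho$. As in [13], give each edge $uv$ the length $c(uv)+(w(u)+w(v))/2$. The weight of a path is at least its length, and at most its length plus $\rho$. Thus (a) holds if every vertex is *served*, meaning that its closed ball of radius $\rho$ lies in a cluster.

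We work in phases. At the start of a phase, all unserved vertices are *active*, and the working graph $F'$ is the whole graph left by the deletion. We maintain that the $\rho$-ball of each active vertex lies in $F'$. It is then also the $\rho$-ball of that vertex measured in $F'$.

While some vertex $z$ is active, let $D_i$ be the ball of radius $2i\rho$ around $z$ in $F'$. Let $a_i$ count its active vertices, and let $y_i=\sum_{v\in D_i}(1+\deg_Fv)$. Take the least $i\ge0$ with
$$a_{i+1}\le Ka_i\quad\text{and}\quad y_{i+1}\le Ky_i.$$
Each earlier index multiplies the product $a_iy_i$ by more than $K$, and this product lies in $[1,n^3]$. Hence $i\le3\log_Kn$.

Output the ball $C$ of radius $(2i+1)\rho$ in $F'$, with center $z$ and a shortest-path tree. Its center paths weigh at most $(2i+2)\rho\le6\sigma\rho$, proving (b). All active vertices of $D_i$ are now served. Deactivate all vertices of $D_{i+1}$, and delete $C$ from $F'$. By the triangle inequality, the $\rho$-ball of a vertex that is still active misses $C$. The invariant is preserved.

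At least a $1/K$ fraction of the vertices deactivated in each step are served. So $\mu$ phases serve all vertices. The clusters of one phase are disjoint, proving (c).

Running Dijkstra's algorithm only as far as $D_{i+1}$ takes $O(y_{i+1}\log n)=O(Ky_i\log n)$ time. Since $D_i\subseteq C$, a phase takes $O(K\|F\|\log n)=O(\mu\|F\|)$ time. □

## S2 THE SPLITTING OF A TREE

*Proof of Lemma 2.* Root $P$ anywhere, and make the root a hub. Process the other vertices from the leaves upward. Let $a(v)$ be the sum of $w(v)$, the weight of the parent edge of $v$, and the values $a(u)$ of the children $u$ that are not hubs. Make $v$ a hub if $a(v)>\tau$.

The values $a(v)$ of the non-root hubs count disjoint parts of $P$. Hence there are at most $c(P)/\tau$ such hubs. For a component $Q$, let $v$ be its top vertex and $e_Q$ the parent edge of $v$. The parent of $v$ is a hub, and $\mathrm{load}(Q)=a(v)\le\tau$. Different loads also count disjoint parts of $P$. □

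## S3 THE APPROXIMATION GUARANTEE OF BundleAPP

*Proof of Theorem 1.* If $k\le\sigma$, the initial solution already has ratio $k-1\le k^{1/3}\sigma^{2/3}$, and Line 5 alone satisfies (T2). So assume $k>\sigma$. In every round, $2\le p\le2(\kappa/\sigma)^{1/3}$ and $p\le2^S<2p$.

**Condition (T1).** Line 3 selects at most $p$ vertices in a cluster, because each adds at least $\theta=q/p$ groups. Thus a bundle of scale $s$ weighs at most $6\sigma p\rho_s\le12\sigma B$. A purchase in Line 2 or 3 therefore weighs at most $18\sigma B$.

Consider a purchase in Line 4. Before the last selection, $|U_z|<q=p\theta$. So the values $2^s$ of the earlier selected clusters sum to less than $p$. Including the last one, they sum to less than $3p$. A selected bundle and its link weigh at most $13\sigma p\rho_s$. The purchase thus weighs at most
$$6\sigma B+13\sigma p\cdot3p\cdot\frac B{p^2}=45\sigma B.$$

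A round makes at most $\kappa/q=14p$ purchases. Together with the joining paths, they weigh
$$O(\sigma pB)+\kappa B/p^2=O(\kappa^{1/3}\sigma^{2/3}B).$$
These bounds form a geometric series over the rounds. Line 5 adds at most $7\sigma B$. Hence (T1) holds with $\alpha=O(k^{1/3}\sigma^{2/3})$.

**Condition (T2).** Let $T$ be a feasible tree in $G[C_0]$ with $c(T)\le B$. Any vertex of $T$ is a valid choice in Line 5. It remains to show that an attempt which buys nothing has $|R|\le\kappa/2$.

Split $T$ by Lemma 2 with $\tau=B/p$. There are at most $2p$ hubs. Let $W$ be the union of their final sets $U_z$ in Line 4. Then $|W|<2pq$.

A group of $R$ that contains a hub $z$, or meets a component of load at most $\rho_0$ attached to $z$, lies in $N(z)\cap R\subseteq W$.

Now let $Q$ be any other component, attached to the hub $z$. Since $\rho_S\ge B/p$, there is a scale $1\le s\le S$ with $\rho_{s-1}<\mathrm{load}(Q)\le\rho_s$. By Lemma 1(a), $Q$ lies in a cluster $C$ of scale $s$. The edge $e_Q$ shows that $z$ is linked to $C$.

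Split $Q$ by Lemma 2 with $\tau=\rho_0$. This gives at most $1+2^s$ vertices $v\in C$ whose sets $N(v)$ contain all groups meeting $Q$. After Line 3, each of these sets has fewer than $\theta$ groups of $R$ outside $U_C$. After Line 4, fewer than $2^s\theta$ groups of $U_C$ lie outside $U_z$. Hence the number of groups of $R\setminus W$ meeting $Q$ is at most
$$(1+2^s)\theta+2^s\theta\le\tfrac52\,2^s\theta<5\theta\,\frac{\mathrm{load}(Q)}{\rho_0}.$$

Every group meets $T$, and the loads sum to at most $B=p^2\rho_0$. Therefore
$$|R|<2pq+5\theta p^2=7pq=\kappa/2.\qquad\square$$

## S4 THE APPROXIMATION GUARANTEE OF ShareAPP

We first bound the weight of a returned bundle, and then the number of groups that a failed call can overlook.

**Lemma 3.** *A bundle returned by $\mathrm{Find}_i$ weighs $O(3^A\sigma b^{x_i}\rho_{s_i})$.*

*Proof.* Let $\gamma_i\sigma\rho_{s_i}$ be the largest weight of such a bundle, with $\gamma_i=0$ if there is none. Then $\gamma_L\le6$.

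A separate level returns one center path, at most $d_i$ bundles, and their links. Since $d_i\rho_{s_{i+1}}=\rho_{s_i}$, we get $\gamma_i\le13+\gamma_{i+1}$.

A shared level stores at most $2d_i/\beta_i$ pools, each with $\beta_i$ bundles and one center path in $C$. In units of $\sigma\rho_{s_i}$, they weigh at most $12d_i/\beta_i+2\gamma_{i+1}$. The second pass adds one center path and at most $d_i$ pools. Each of these has a link and at most $\beta_i-1$ bundles. Thus
$$\gamma_i\le13+12d_i/\beta_i+(\beta_i+1)\gamma_{i+1}.$$
By (2), $2x_i\ge x_{i+1}+\delta_i$, so $d_i/\beta_i\le b^{x_i}$. Also, $\beta_i+1\le3b^{x_i-x_{i+1}}$.

At both kinds of levels, we conclude that
$$\gamma_ib^{-x_i}\le25+3\gamma_{i+1}b^{-x_{i+1}}.$$
The lemma follows because $L<A$. □

**Lemma 4.** *For every type, $x_0\le A/f$.*

*Proof.* Let $i_1<i_2<\cdots$ be the levels with $x_i>x_{i+1}$. All of them are shared. Unrolling (2) gives $x_0=\sum_t2^{-t}\delta_{i_t}$.

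Sort all the $\delta_i$ as $\delta_{[1]}\ge\delta_{[2]}\ge\cdots$, and pad the list with zeros. The $h-1$ largest values belong to separate levels, so rearrangement gives
$$x_0\le\sum_{t\ge1}2^{-t}\delta_{[h-1+t]}.$$
Put $e_u=\delta_{[u]}-\delta_{[u+1]}\ge0$. Then $\sum_uue_u=\sum_i\delta_i\le A$. Summation by parts and (1) give
$$x_0\le\sum_{t\ge1}(1-2^{-t})\,e_{h-1+t}\le\frac1f\sum_{t\ge1}(h-1+t)\,e_{h-1+t}\le\frac Af.\qquad\square$$

For the next lemma, fix a round and a feasible tree $T$ in $G[C_0]$ with $c(T)\le B$. Choose a *witness* in $g\cap V(T)$ for each group $g$.

We split $T$ recursively into *pieces*. The tree $T$ is a piece of scale $A$. A piece of scale $s\ge1$ is split by Lemma 2 with $\tau=\rho_{s-1}$. It weighs at most $\rho_s$, so it has at most $b+1$ hubs. A component of load at most $\rho_0$ is not split further. Every other component $Q$ becomes a piece, whose scale $s'$ is defined by $\rho_{s'-1}<\mathrm{load}(Q)\le\rho_{s'}$. Note that $1\le s'<s$.

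The pieces containing a witness form a chain. Their scales define the *type of the group*. If $P$ is the last piece of the chain, then the group belongs to $N(z)$ for a hub $z$ of $P$.

Now fix a type $(s_0,\dots,s_L)$. A piece has *level* $i$ if the scales on the chain from $T$ to it are $s_0,\dots,s_i$. Pieces without a level are ignored. For a piece $P$ of level $i$, let $\Gamma_P$ be the set of groups of the fixed type whose witnesses lie in $P$. Define
$$\Psi(P)=(b+2)q_i+\sum_Q\Psi(Q),$$
where $Q$ ranges over the pieces of level $i+1$ in $P$. The sum is empty for $i=L$.

**Lemma 5.** *Suppose that $\mathrm{Find}_i(C,X)$ fails, and that $P$ is a piece of level $i$ whose vertices lie in $C$. Then $|\Gamma_P\cap X|\le\Psi(P)-q_i$.*

*Proof.* We use downward induction on $i$. For $i=L$, the sets $N(z)$ of the at most $b+1$ hubs of $P$ cover $\Gamma_P$. Each contains fewer than $q_L$ groups of $X$, which proves the claim.

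Let $i<L$. Then $\Gamma_P$ is the union of the sets $\Gamma_Q$, over the pieces $Q$ of level $i+1$ in $P$. Since the call fails, each hub $z$ of $P$ ends with $|U_z|<q_i$.

Take such a piece $Q$, attached to the hub $z$. It is a connected subgraph of $G[C]$, and its load is at most $\rho_{s_{i+1}}$. Hence it lies in a child $D$ that is linked to $z$. We claim that
$$|(\Gamma_Q\cap X)\setminus U_z|\le\Psi(Q).\tag{3}$$

At a separate level, the last call on $D$ for $z$ failed, and its argument contained $X\setminus U_z$. The induction hypothesis gives (3).

At a shared level, the last call on $D$ failed, and its argument contained $X\setminus(Y\cup U_D)$ for the final sets $Y$ and $U_D$. By induction, at most $\Psi(Q)-q_{i+1}$ groups of $\Gamma_Q\cap X$ lie outside $Y\cup U_D$. The second pass ensures $Y\subseteq U_z$ and $|U_D\setminus U_z|<q_{i+1}$. This gives (3) again.

Counting the sets $U_z$ once per hub, we obtain
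$$|\Gamma_P\cap X|\le(b+1)q_i+\sum_Q\Psi(Q)=\Psi(P)-q_i.\qquad\square$$

*Proof of the ratio in Theorem 2.*

**Condition (T1).** A round buys at most $\kappa/q_0=O(b^2)$ bundles. By Lemmas 3 and 4, each weighs $O(b^{A/f}B)$. The joining paths weigh at most $\kappa B/b^A$. Since
$$\kappa^{f/(\phi A)}\le b\le2\kappa^{f/(\phi A)},$$
the round adds weight $O(\kappa^{1/\phi+2/A}B)$. Summing the geometric series over the rounds gives $\alpha=O(k^{1/\phi+\epsilon})$.

**Condition (T2).** Fix a type. The loads of its pieces of level $i\ge1$ sum to at most $B$, and each exceeds $\rho_{s_i-1}$. So there are at most $b^{A-s_i+1}$ pieces of level $i$. This also holds for $i=0$. As $L+1\le A$ and $b+2\le2b$,
$$\Psi(T)\le(b+2)\sum_{i=0}^Lb^{A-s_i+1}\,\theta b^{s_i}\le2Ab^{A+2}\theta=\frac{\kappa}{2^A}.$$

Suppose that an attempt fails for all types. By Lemma 5, $R$ contains at most $\kappa/2^A$ groups of each of the $2^{A-1}$ types. Then $|R|\le\kappa/2$, so the round would already have ended. Hence every attempt makes a purchase, and the trial succeeds. □

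## S5 THE EXPONENT $\phi(h)$

Equation (1) can be written as
$$\phi(h)=\min_{t\ge1}\Big(h+t+\frac{h-1+t}{2^t-1}\Big).$$
The fraction is at least $u=(h+1)/2^t$. For $t=1$ this says $h\ge(h+1)/2$, and for $t\ge2$ it follows by comparing numerators and denominators. Since $u>\log_2u$,
$$t+u>t+\log_2u=\log_2(h+1).$$
The minimum is attained, so $\phi(h)>h+\log_2(h+1)$. This completes the proof of Theorem 2.

*Proof of Corollary 1.* Let $h=j-\lfloor\log_2j\rfloor+1$. Then $h+1\ge j/2$, and therefore
$$\phi(h)>h+\log_2j-1\ge j.$$
Apply Theorem 2 with its parameter equal to $\min\{\epsilon,\ 1/j-1/\phi(h)\}>0$. The ratio is $O(k^{1/j})$, and the time is $O(k^2mn^{j-\lfloor\log_2j\rfloor+\epsilon})$. For the last assertion, take $\epsilon=1$ and use $k\le n$ and $m\le n^2$. □
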